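\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ball}[2]{\overline{B}_{#1}(#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Round}{\mathrm{Round}}

\title{The List Complexity of Unbiased Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a list replicable estimator can be unbiased, so that its replications can be averaged. For estimating the biases of $d$ coins, the optimal list size without this requirement is $d+1$. For unbiased estimators with bounded outputs we find a second threshold, at exactly $2d+1$. With failure probability $\delta$, every list size from $d+1$ to $2d$ takes $\Theta(1/\delta^2)$ samples, while list size $2d+1$ takes $\Theta(\log(1/\delta))$. We locate this threshold for every polynomial function of the biases. For moments, we also determine the exponent of $1/\delta$ at every list size below the threshold.
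\end{abstract}

\section{Introduction}

Experiments are repeated for two reasons: to confirm that the same result appears again, and to combine many results into a better one. \emph{List replicability}, introduced by Dixon, Pavan, Vander Woude and Vinodchandran~\cite{DPVV23} and by Chase, Moran and Yehudayoff~\cite{CMY23}, addresses the first. It asks that, except with probability $\delta$, the output belong to a short list of accurate answers that depends only on the unknown distribution. For estimating the biases of $d$ coins to within $\eps$, the shortest possible list has size $d+1$, and it is attained with a number of tosses logarithmic in $1/\delta$~\cite{DPVV23}.

The second reason calls for an \emph{unbiased} estimator, one whose expected output is the true value. The empirical mean is unbiased. The algorithm of~\cite{DPVV23} rounds it to the center of a cube, and this introduces a systematic error of order $\eps$ that no amount of averaging removes. This suggests a question that, to our knowledge, has not been considered.
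\begin{quote}
\emph{How long must the list be if the estimator is also required to be unbiased?}
\end{quote}

A single coin already shows the difficulty. Let $x$ be the fraction of heads in $n$ tosses. We can round $x$ randomly to one of the two adjacent multiples of $\eps$ so that the mean is preserved. If the true bias is itself a multiple of $\eps$, however, then $x$ falls on either side of it, and each neighboring multiple is output with probability about $1/(\eps\sqrt n)$. For two values to carry probability $1-\delta$, the number of tosses must grow like $1/\delta^2$. Three values are much cheaper. Round $x$ down to a multiple of $\eps$, round it up to an odd multiple of $\eps/2$, and choose between these two numbers so that the mean is $x$. The two numbers never change at the same place, so only three outputs occur as $x$ ranges over any interval shorter than $\eps/2$. We show that this gap between two and three cannot be avoided, and we find its form in every dimension.

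\subsection{Our Results}

We consider estimators whose outputs lie in a fixed bounded box. Some condition of this kind is needed. Without it, any estimate $v$ can be made unbiased by reporting the useless value $v+(x-v)/\delta$ with probability $\delta$.

\paragraph{Estimating the biases of $d$ coins.}
Fix $d$ and $0<\eps<1/4$. Let $n_k(\delta)$ be the least number of tosses per coin used by an unbiased estimator with list size $k$, accuracy $\eps$, failure probability $\delta$, and outputs in $[-2,2]^d$. We prove that, as $\delta\to0$,
\[
n_k(\delta)=
\begin{cases}
\Theta(1/\delta^{2}) & \text{if } d+1\le k\le 2d,\\
\Theta(\log(1/\delta)) & \text{if } k\ge 2d+1 .
\end{cases}
\]
The algorithm with list size $2d+1$ is explicit and efficient, and uses $O(\frac{d^4}{\eps^2}\log\frac d\delta)$ tosses per coin. We do not determine the optimal dependence on $d$.

To interpret the result, suppose that $R$ laboratories will average their estimates, and that all $R$ estimates should lie in the list with constant probability. Then $\delta=O(1/R)$. Each laboratory needs $\Omega(R^2)$ tosses if the list has size $2d$, and only $O(\log R)$ if it has one more element.

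The lower bound is robust. If the mean of the output may be off by $\beta$, lists of size $2d$ still need $1/(\delta+\beta)^2$ tosses, up to a logarithmic factor. In contrast, the certificate length $\lceil\log\frac d\delta\rceil$ of~\cite{DPVV23} needs at most one more bit to accommodate unbiasedness.

\paragraph{Polynomial functions of the biases.}
The functions of the biases that can be estimated without bias from a fixed number of tosses are exactly the polynomials. Let $F=(F_1,\dots,F_m)$ be polynomials such that $1,F_1,\dots,F_m$ are linearly independent, and let $\rho$ be the largest number of them that are algebraically independent. For small $\eps$, the optimal list size for estimating $F$ is $\rho+1$. We show that unbiased estimation from $O(\log(1/\delta))$ tosses is possible if and only if
\[
k\ \ge\ \rho+m+1 .
\]
The difference can be exponential. For the joint distribution of $d$ independent coins, the two list sizes are $d+1$ and $2^d+d$.

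Below the threshold we prove a hierarchy of lower bounds $\Omega(\delta^{-2/t})$, $t=1,2,\dots$, and we match them up to a factor $\log(1/\delta)$ for every downward closed family of moments. For example, estimating $(b,b^2,\dots,b^m)$ for a single coin of bias $b$ takes $\widetilde\Theta(\delta^{-2/(k-1)})$ tosses for $2\le k\le m+1$, and $\Theta(\log(1/\delta))$ for $k\ge m+2$.

\section{Prior and Related Work}

Replicability with shared randomness was formalized in~\cite{ILPS22}. List replicability~\cite{DPVV23,CMY23} needs no shared randomness, and descends from the multi-pseudodeterministic algorithms of Goldreich~\cite{Gol19}. Its lower bounds are topological~\cite{DPVV23,CMY23,CCMY24}, and for finite concept classes it is characterized by a covering dimension~\cite{BHHLT25}. Hopkins and Moran~\cite{HM25} relate certificate complexity to global stability for general statistical tasks.

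The closest work to ours is~\cite{DPVV23}. Its $(d+1)$-list algorithm uses $O(\frac{d^2}{\eps^2}\log\frac d\delta)$ tosses per coin and rests on the secluded partitions of~\cite{VDPRV22}, whose parameters are nearly optimal~\cite{VDPRV23}. Recently, Chen, Bastan, Pavan and Vinodchandran~\cite{CBPV26} obtained list size $d+1$ with $O(\frac{d^2}{\eps^2}\log\frac d\delta\log\frac1\delta)$ tosses in total. They showed that $\widetilde\Theta(d^2/(\eps^2\log k))$ is the optimal total for every $k\in[d+1,2^d]$. Thus all list sizes from $d+1$ to $\mathrm{poly}(d)$ cost the same up to logarithmic factors. None of these works constrains the mean of the output. Our results show that under this constraint a single list element changes the dependence on $\delta$ exponentially.

Unbiased estimation with a restricted set of outputs is the subject of Bernoulli factories~\cite{KO94,NPS21}. There the output is a bit or a vertex of a fixed polytope, and it need not be close to its mean.

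We borrow several ideas. The case $N=1$ of Lemma~\ref{lem:joint} is a partition with the parameters of~\cite{VDPRV22}; see also the orthogonal rectangular partitions of Gao and Jackson~\cite{GJ26}. The stationary distribution in Lemma~\ref{lem:round} plays a role like the one in the regret reduction of Blum and Mansour~\cite{BM07}. The open sets in Lemma~\ref{lem:light} are a standard device for partitions of unity~\cite[\S5]{MS74}, and applying a covering theorem to the output distributions follows~\cite{DPVV23,CMY23}. Lemma~\ref{lem:spread} combines the classical theory of unbiased estimation~\cite{Hal46,LS50} with hypercontractivity. Rounding with a common random offset, used in Theorems~\ref{thm:dither} and~\ref{thm:cert}, is interpolation in Freudenthal's triangulation~\cite{Fre42}.

\section{Primary Lemmas}

This section contains two lemmas for our algorithms and two for our impossibility results. A norm without a subscript is the $\ell_\infty$ norm, and $\ball{r}{p}$ is the closed $\ell_\infty$ ball of radius $r$ about $p$. The standard basis of $\R^d$ is $e_1,\dots,e_d$.

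\subsection{Jointly Secluded Partitions}

To round a general point without bias we need $d+1$ points around it. If each is obtained from a secluded partition, each takes up to $d+1$ values on a small ball, and the list has size $(d+1)^2$. The next lemma shows that any number of roundings can share a single allowance of $d$ extra values.

\begin{lemma}\label{lem:joint}
For all integers $d,N\ge1$ there are maps $c_0,\dots,c_{N-1}\colon\R^d\to\R^d$, each computable with $O(d)$ arithmetic operations, such that
\begin{enumerate}
\item $x-c_j(x)\in[0,1)^d$ for all $x$ and $j$;
\item $\sum_{j=0}^{N-1}|c_j(B)|\le N+d$ for every closed $\ell_\infty$ ball $B$ of radius $\frac1{2(N+d-1)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M_i=N+i-1$. Given $j$ and $x$, put $\tau_0=j$. For $i=1,\dots,d$, let $\tau_i$ be the largest integer satisfying
\[
\tau_i\le M_ix_i\qquad\text{and}\qquad \tau_i\equiv\tau_{i-1}\pmod{M_i}.
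\]
Define $c_j(x)=(\tau_1/M_1,\dots,\tau_d/M_d)$. Since $M_ix_i-M_i<\tau_i\le M_ix_i$, property (1) holds.

Fix $B$, and let $T_i$ be the set of tuples $(\tau_0,\dots,\tau_i)$ that arise from some $j$ and some $x\in B$. We show by induction that distinct tuples in $T_i$ have last entries that are distinct modulo $M_{i+1}$. This is clear for $i=0$, as $M_1=N$.

Suppose it holds for $i-1$. Because $\tau_i\equiv\tau_{i-1}\pmod{M_i}$, a tuple in $T_i$ is determined by its last entry. As $x$ ranges over $B$, the number $M_ix_i$ ranges over a closed interval of length at most $1$. Hence $\lfloor M_ix_i\rfloor\in\{a,a+1\}$ for some integer $a$, and $\tau_i\in\{a-M_i+1,\dots,a+1\}$. These are $M_{i+1}$ consecutive integers, which completes the induction.

It follows that $\sum_j|c_j(B)|=|T_d|\le M_{d+1}=N+d$.
\end{proof}

\subsection{A Universal Unbiased Rounding Algorithm}

\begin{lemma}\label{lem:round}
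Let $d\ge1$, $\eps>0$ and $\eps_0=\frac{\eps}{12d^2}$. There is an efficient randomized procedure $\Round_\eps\colon\R^d\to\R^d$ with the following properties.
\begin{enumerate}
\item For every $x\in\R^d$ we have $\E[\Round_\eps(x)]=x$.
\item For every $b\in\R^d$ there is a set $L_b$ of at most $2d+1$ points, each within $\ell_1$ distance $\eps$ of $b$, that contains every possible value of $\Round_\eps(x)$ for every $x\in\ball{\eps_0}{b}$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[h]
\caption{The procedure $\Round_\eps(x)$}\label{alg:round}
\begin{algorithmic}
\STATE Let $h=\eps/(3d)$, $y=x/h$ and $e_0=0$. Let $c_0,\dots,c_d$ be the maps of Lemma~\ref{lem:joint} for $N=d+1$.
\STATE For $0\le j\le d$, set $P_{ji}=(y-c_j(y))_i/d$ for $1\le i\le d$, and $P_{j0}=1-\sum_{i=1}^dP_{ji}$.
\STATE Find a probability vector $\lambda=(\lambda_0,\dots,\lambda_d)$ with $\lambda P=\lambda$.
\STATE Draw $j$ according to $\lambda$ and \textbf{return} $h\,(c_j(y)+d\,e_j)$.
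\end{algorithmic}
\end{algorithm}

\begin{proof}
The procedure is Algorithm~\ref{alg:round}. By Lemma~\ref{lem:joint}(1), $P$ is a stochastic matrix whose column $0$ is positive. So it has a unique stationary distribution $\lambda$, which can be found by solving a linear system. For each $j$ we have $c_j(y)=y-d\sum_iP_{ji}e_i$. Therefore
\[
\sum_j\lambda_j\bigl(c_j(y)+d\,e_j\bigr)=y-d\sum_i(\lambda P)_i\,e_i+d\sum_j\lambda_je_j=y,
\]
which proves (1).

Let $L_b$ consist of the points $h(c_j(x/h)+de_j)$ with $0\le j\le d$ and $x\in\ball{\eps_0}{b}$. Here $x/h$ ranges over a ball of radius $\eps_0/h=\frac1{4d}$, so Lemma~\ref{lem:joint}(2) gives $|L_b|\le2d+1$. Each such point is within $\ell_1$ distance $2dh$ of the corresponding $x$, and hence within $2dh+d\eps_0\le\eps$ of $b$.
\end{proof}

\subsection{A Consequence of the Lebesgue Covering Theorem}

The Lebesgue covering theorem states that if a closed $\rho$-dimensional cube is covered by finitely many closed sets, none of which meets two opposite faces, then some point lies in $\rho+1$ of the sets~\cite[Theorem IV 2]{HW41}. By compactness and shrinking, the same holds for covers by relatively open sets. It is normally used to find a parameter at which many outputs are likely. We use it to find one at which few are.

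\begin{lemma}\label{lem:light}
Let $Q$ be a closed $\rho$-dimensional cube, $k\ge\rho\ge1$ and $\delta>0$. Let $(\mu_b)_{b\in Q}$ be probability distributions on $\R^m$ that vary continuously in total variation distance. Suppose there are sets $L_b$ with $|L_b|\le k$ and $\mu_b(L_b)\ge1-\delta$, such that $L_a\cap L_b=\emptyset$ whenever $a$ and $b$ lie on opposite faces. Then there are $b\in Q$ and $S\subseteq L_b$ with
\[
|S|\le k-\rho\qquad\text{and}\qquad\mu_b(S)\ge1-(\rho+1)\delta .
\]
\end{lemma}

\begin{proof}
Call a point $v$ \emph{heavy} at $b$ if $\mu_b(v)>\delta$. Every such point belongs to $L_b$. We claim that some $b$ has at most $k-\rho$ heavy points.

Suppose not. For each $S\subset\R^m$ with $k-\rho+1\le|S|\le k$, define
\[
U_S=\Bigl\{b\in Q:\ \min_{v\in S}\mu_b(v)>\max\bigl(\delta,\ \sup_{v\notin S}\mu_b(v)\bigr)\Bigr\}.
\]
Both sides of the inequality are continuous in $b$, so $U_S$ is open. These sets cover $Q$, because $b\in U_S$ when $S$ is the set of heavy points at $b$. If $b\in U_S$ then $\emptyset\ne S\subseteq L_b$, so no $U_S$ meets two opposite faces.

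If $S\ne S'$ have the same size, choose $v\in S\setminus S'$ and $v'\in S'\setminus S$. Then $\mu_b(v)>\mu_b(v')$ on $U_S$ and the reverse holds on $U_{S'}$, so the two sets are disjoint. Only $\rho$ sizes are allowed, so no point lies in more than $\rho$ of the sets. This contradicts the covering theorem and proves the claim.

For $b$ as in the claim, let $S$ consist of the $k-\rho$ most likely elements of $L_b$, or of all of $L_b$ if it has fewer. At most $\rho$ elements of $L_b$ remain and none is heavy. Hence $\mu_b(S)\ge1-\delta-\rho\delta$.
\end{proof}

\subsection{The Spread of an Unbiased Estimator}

Let $X_{i1},\dots,X_{in}\in\{0,1\}$ be the tosses of coin $i$. We write $\Pr_b$ and $\E_b$ when the bias vector is $b$. For a polynomial $g$ and a multi-index $\alpha$, let $g_\alpha=\partial^\alpha g/\alpha!$, so that $g(a)=\sum_\alpha g_\alpha(z)(a-z)^\alpha$. Let $\sigma_s$ be the elementary symmetric polynomial of degree $s$. For $z\in\R^d$ and $\alpha\in\{0,\dots,n\}^d$, put
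\[
W_\alpha(z)=\prod_{i=1}^d\binom{n}{\alpha_i}^{-1}\sigma_{\alpha_i}(X_{i1}-z_i,\dots,X_{in}-z_i).
\]
This depends on the tosses only through the $d$ head counts, and $\E_a[W_\alpha(z)]=(a-z)^\alpha$.

\begin{lemma}\label{lem:spread}
Let $T$ be a bounded real function of the tosses and of independent randomness. Suppose that $\E_a[T]=g(a)$ for all $a\in[0,1]^d$, where $g$ is a polynomial of degree at most $D$. Then the following hold, with sums over $\alpha\in\{0,\dots,n\}^d$.
\begin{enumerate}
\item For every $z\in\R^d$ and every value of the head counts, $\E[T\mid\text{head counts}]=\sum_\alpha g_\alpha(z)W_\alpha(z)$.
\item There is an absolute constant $C$ such that, for every $b\in[\frac14,\frac34]^d$,
\[
\E_b|T|\ \ge\ C^{-D}\Bigl(\sum_\alpha g_\alpha(b)^2\bigl(\tfrac3{16n}\bigr)^{|\alpha|}\Bigr)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Given the head counts $s=(s_1,\dots,s_d)$, the tosses are uniformly arranged whatever the biases. So the conditional expectation is a function $\phi(s)$, and
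\[
g(a)=\sum_s\phi(s)\prod_i\binom n{s_i}a_i^{s_i}(1-a_i)^{n-s_i}.
\]
Thus $g$ has degree at most $n$ in each variable. The products in this sum are linearly independent polynomials, so $\phi$ is the only function of the counts with expectation $g$. The sum in (1) is such a function, which proves (1).

By Jensen's inequality, $\E_b|T|\ge\E_b|\phi|$. By (1) with $z=b$, $\phi$ is a polynomial of degree at most $D$ in the tosses. For any such polynomial in independent bits with biases in $[\frac14,\frac34]$, hypercontractivity gives $(\E\phi^2)^{1/2}\le C^D\,\E|\phi|$ with $C$ absolute~\cite[Chapter 10]{OD14}. Finally, under $\Pr_b$ the variables $W_\alpha(b)$ are orthogonal, and
\[
\E_b[W_\alpha(b)^2]=\prod_i\binom n{\alpha_i}^{-1}\bigl(b_i(1-b_i)\bigr)^{\alpha_i}\ge\bigl(\tfrac3{16n}\bigr)^{|\alpha|}.\qedhere
\]
\end{proof}

\section{Unbiased Replicable Estimation of Coin Biases}\label{sec:coins}

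An algorithm $A$ receives $n$ independent tosses of each of $d$ coins and may use private randomness. We also write $A$ for its output. This model includes algorithms that choose coins adaptively and toss each at most $n$ times. Throughout, $0<\eps,\delta\le1/2$ and $K\ge1$.

\begin{definition}
Let $F\colon[0,1]^d\to\R^m$ be the quantity to be estimated.
\begin{itemize}
\item $A$ is \emph{$(k,\eps,\delta)$-list replicable} if for every $b\in[0,1]^d$ there is $L_b\subseteq\ball{\eps}{F(b)}$ with $|L_b|\le k$ and $\Pr_b[A\in L_b]\ge1-\delta$.
\item $A$ is \emph{unbiased} if $\E_b[A]=F(b)$ for every $b\in[0,1]^d$.
\item $A$ is \emph{$K$-bounded} if its output always lies in $[-K,K]^m$.
\end{itemize}
\end{definition}

In this section $F(b)=b$. From now on $x$ denotes the vector of empirical frequencies of heads.

\subsection{Replicable Algorithms}

\begin{theorem}\label{thm:upper}
There is an efficient, unbiased, $2$-bounded, $(2d+1,\eps,\delta)$-list replicable algorithm for the biases of $d$ coins with $n=\lceil 72\,d^4\eps^{-2}\ln(2d/\delta)\rceil$.
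\end{theorem}

\begin{proof}
Output $\Round_\eps(x)$. By Lemma~\ref{lem:round}(1), its expectation is $\E_b[x]=b$. Lemma~\ref{lem:round}(2), applied with center $x$, shows that the output lies in $[-\eps,1+\eps]^d$. By Hoeffding's inequality, $\Pr_b[\norm{x-b}>\eps_0]\le2d\exp(-2n\eps_0^2)\le\delta$. Outside this event the output belongs to the set $L_b$ of the lemma.
\end{proof}

The proof gives accuracy $\eps$ even in the $\ell_1$ norm. It does not use independence between the coins, so it also gives unbiased answers to any $d$ non-adaptive statistical queries with list size $2d+1$.

Shorter lists are possible with many more tosses.

\begin{theorem}\label{thm:dither}
There is an efficient, unbiased, $2$-bounded, $(d+1,\eps,\delta)$-list replicable algorithm for the biases of $d$ coins with $n=\lceil d^2/(4\eps^2\delta^2)\rceil$.
\end{theorem}

\begin{proof}
Let $f_t(x)=(\eps\lfloor x_i/\eps+t\rfloor)_{i=1}^d$, and output $f_t(x)$ for a uniform $t\in[0,1)$. The output is within $\eps$ of $x$, and it is unbiased because $\E_t\lfloor y+t\rfloor=y$ for all real $y$.

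Let $L_b=\{f_t(b):0\le t<1\}\subseteq\ball{\eps}{b}$. Each coordinate of $f_t(b)$ changes at most once as $t$ increases, so $|L_b|\le d+1$. Since $\Pr_t[\lfloor y+t\rfloor\ne\lfloor y'+t\rfloor]\le|y-y'|$, we have
\[
\Pr_b[f_t(x)\neq f_t(b)]\le\sum_i\frac{\E_b|x_i-b_i|}{\eps}\le\frac d{2\eps\sqrt n}\le\delta.\qedhere
\]
\end{proof}

Following~\cite{DPVV23}, an algorithm that also receives a uniform string $r\in\{0,1\}^\ell$ is \emph{$\ell$-certificate replicable} if the following holds for every $b$: for at least a $1-\delta$ fraction of the strings $r$, some point of $\ball\eps b$ is output with probability at least $1-\delta$ given $r$. For such an algorithm, unbiasedness refers to the average over $r$ as well.

\begin{theorem}\label{thm:cert}
There is an unbiased, $2$-bounded, $(\lceil\log_2\frac d\delta\rceil+1)$-certificate replicable algorithm for the biases of $d$ coins with $n=O(\frac{d^2}{\eps^2\delta^2}\log\frac d\delta)$.
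\end{theorem}

\begin{proof}
Let $\ell=\lceil\log_2\frac d\delta\rceil+1$ and read $r$ as an integer in $[0,2^\ell)$. Output $f_t(x)$ with $t=2^{-\ell}(r+w)$, where $w\in[0,1)$ is private and uniform. Then $t$ is uniform, so the output is unbiased.

Call $r$ bad if, for some $i$, the interval $b_i/\eps+2^{-\ell}[r-\frac14,r+\frac54]$ contains an integer. Each $i$ accounts for at most two values of $r$, so the fraction of bad strings is at most $2d/2^\ell\le\delta$. If $r$ is not bad and $\norm{x-b}\le\eps2^{-\ell-2}$, the output is $f_{r/2^\ell}(b)$. By Hoeffding's inequality the second condition holds with probability at least $1-\delta$.
\end{proof}

\subsection{An Impossibility Result}

With lists of size $2d$, Lemma~\ref{lem:light} gives a bias vector at which the output almost always lies on a hyperplane. An unbiased estimator, however, must fluctuate in every direction at least as much as the empirical mean does.

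\begin{theorem}\label{thm:lower}
Let $\eps<1/4$, and let $A$ be a $K$-bounded $(2d,\eps,\delta)$-list replicable algorithm for the biases of $d$ coins. For an absolute constant $c>0$, the following hold.
\begin{enumerate}
\item If $A$ is unbiased, then $n\ge \dfrac{c}{K^2d^3\delta^2}$.
\item If $\norm{\E_a[A]-a}\le\beta$ for all $a$, and $\eta=\delta+\beta\le e^{-2}$, then $n\ge\dfrac{c}{K^2d^3\eta^2\ln(1/\eta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q=[\frac14,\frac34]^d$. The output distributions at $a$ and $b$ are within total variation distance $nd\norm{a-b}$, so they vary continuously. Since $2\eps<1/2$, lists on opposite faces of $Q$ are disjoint. Lemma~\ref{lem:light} gives $b\in Q$ and $S\subseteq L_b\subseteq[0,1]^d$ with $|S|\le d$ and $\Pr_b[A\notin S]\le(d+1)\delta$.

Let $v^*$ be a point of $S$, or the origin if $S$ is empty. As $|S|\le d$, there is a vector $u$ with $\norm u_2=1$ that is orthogonal to $v-v^*$ for all $v\in S$. Put $T=\langle u,A-v^*\rangle$. Then
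\begin{equation}\label{eq:T}
|T|\le2K\sqrt d\qquad\text{and}\qquad\Pr_b[T\ne0]\le(d+1)\delta .
\end{equation}

For (1), apply Lemma~\ref{lem:spread}(2) to $g(a)=\langle u,a-v^*\rangle$, whose gradient is $u$. With~\eqref{eq:T} this gives
\[
C^{-1}\sqrt{\tfrac{3}{16n}}\ \le\ \E_b|T|\ \le\ 2K\sqrt d\,(d+1)\delta ,
\]
which is the stated bound.

For (2), let $p=\ln(1/\eta)\ge2$, $s=1/(4\sqrt{pn})$ and $a^\pm=b\pm su\in[0,1]^d$. The likelihood ratio of $a^\pm$ to $b$ is
\[
\Lambda=\prod_{i,j}(1\pm su_iZ_{ij}),\qquad Z_{ij}=\frac{X_{ij}-b_i}{b_i(1-b_i)} .
\]
Under $\Pr_b$ the $Z_{ij}$ are independent with mean zero, and each lies in an interval of length at most $16/3$. The factors of $\Lambda$ are nonnegative, so $1+y\le e^y$ and Hoeffding's lemma give $\E_b[\Lambda^p]\le\exp(4p^2ns^2)=e^{p/4}$. By H\"older's inequality,
\[
\Pr_{a^\pm}[T\ne0]\le\bigl((d+1)\eta\bigr)^{1-1/p}e^{1/4}\le4(d+1)\eta .
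\]
Hence $|\E_{a^\pm}[T]|\le8K\sqrt d\,(d+1)\eta$. The assumption on the mean gives $\E_{a^+}[T]-\E_{a^-}[T]\ge2s-2\sqrt d\,\beta$. Therefore $s\le9K\sqrt d\,(d+1)\eta$, and (2) follows from the definition of $s$.
\end{proof}

If $K$-boundedness is weakened to $\E_a\norm A^2\le K^2$ for all $a$, then the inequality $\E_b|T|\le(\E_b[T^2]\Pr_b[T\ne0])^{1/2}$ still gives $n=\Omega(1/\delta)$ in (1), for fixed $d$ and $K$. So the threshold remains at $2d+1$.

Every list size needs $\Omega(\log(1/\delta))$ tosses. Indeed, if $a$ and $b$ lie on opposite faces of $Q$, then
\begin{equation}\label{eq:log}
\delta\ge\Pr_b[A\in L_a]\ge3^{-nd}\Pr_a[A\in L_a]\ge3^{-nd}(1-\delta).
\end{equation}
Together with Theorems~\ref{thm:upper}, \ref{thm:dither} and~\ref{thm:lower}, this proves the formula for $n_k(\delta)$ in the introduction.

\section{Unbiased Replicable Estimation of Polynomials}

\subsection{Notions of Dimension}

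Let $F=(F_1,\dots,F_m)\colon[0,1]^d\to\R^m$ be a polynomial map of degree $D\ge1$. We assume that $1,F_1,\dots,F_m$ are linearly independent. This loses nothing: a coordinate that is an affine function of the others can be dropped and recomputed, which preserves list size and unbiasedness and changes $\eps$ and $K$ by constant factors. For a multi-index $\alpha$ we write $F_\alpha=\partial^\alpha F/\alpha!$.

\begin{definition}
The \emph{osculating space} of order $t$ at $b$ is $O_t(b)=\mathrm{span}\{F_\alpha(b):1\le|\alpha|\le t\}$. Let $m_t=\max_b\dim O_t(b)$, and let $\rho=m_1$.
\end{definition}

We have $0=m_0<m_1\le\dots\le m_D=m$. The last equality holds because $\langle u,F\rangle$ is constant whenever $u$ is orthogonal to $O_D(b)$. By the Jacobian criterion, $\rho$ is the transcendence degree of $\R[F_1,\dots,F_m]$ over $\R$.

\begin{definition}
Let $I\subset\mathbb Z_{\ge0}^d$ be a finite set that contains $e_1,\dots,e_d$ and is downward closed in the coordinatewise order. Its \emph{moment map} is $F(b)=(b^\alpha)_{\alpha\in I\setminus\{0\}}$.
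\end{definition}

For a moment map, coordinate $\gamma$ of $F_\alpha(b)$ is $\binom\gamma\alpha b^{\gamma-\alpha}$ if $\gamma\ge\alpha$, and is zero otherwise. So $F_\alpha=0$ for $\alpha\notin I$, and for every $b$ the vectors $F_\alpha(b)$, $\alpha\in I\setminus\{0\}$, form a triangular basis of $\R^m$. Hence $\rho=d$, and at every $b$,
\[
\dim O_t(b)=m_t=|\{\alpha\in I:1\le|\alpha|\le t\}|.
\]

\subsection{Replicable Algorithms}

\begin{theorem}\label{thm:poly-upper}
For every $F$ as above there is a constant $K$ such that, for all $\eps$ and $\delta$, there is an unbiased, $K$-bounded, $(\rho+m+1,\eps,\delta)$-list replicable algorithm for $F$ with $n=O_{F,\eps}(\log(1/\delta))$. If unbiasedness is not required, the list size can be $\rho+1$.
\end{theorem}

\begin{proof}
Let $V=F([0,1]^d)$. We first transfer Lemma~\ref{lem:joint} to $V$, which may have singularities.

\begin{claim}\label{claim:V}
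For all $N\ge1$ and $\theta>0$ there are $\nu\in(0,\theta]$ and maps $a_0,\dots,a_{N-1}\colon V\to V$ such that, for all $p\in V$, we have $\norm{a_j(p)-p}\le\theta$ and $\sum_j|a_j(V\cap\ball\nu p)|\le N+\rho$.
\end{claim}

\begin{proof}[Proof of Claim]
By Noether normalization over an infinite field~\cite[Chapter 5, Exercise 16]{AM69}, the ring $\R[F_1,\dots,F_m]$ is integral over the subalgebra generated by some $\rho$ linear combinations of the $F_i$. Let $\pi\colon\R^m\to\R^\rho$ be the corresponding linear map. On a fiber of $\pi|_V$ each coordinate satisfies a fixed monic equation, so the fibers are finite.

For $z\in\pi(V)$, choose disjoint closed balls of positive radius at most $\theta$, centered at the points of the fiber over $z$. Removing their interiors from $V$ leaves a compact set whose image misses $z$. So $z$ has an open neighborhood $U_z$ such that $V\cap\pi^{-1}(U_z)$ lies in these balls. Keep finitely many $U_z$ that cover $\pi(V)$, and choose $h>0$ such that every subset of $\pi(V)$ of diameter at most $h$ lies in one of them. To each cube $q+[0,h)^\rho$ that meets $\pi(V)$, assign a kept $z$ such that $U_z$ contains the intersection.

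Let $c_j$ be the maps of Lemma~\ref{lem:joint} in dimension $\rho$. For $p\in V$, the cube with corner $q=h\,c_j(\pi(p)/h)$ contains $\pi(p)$. So $p$ lies in exactly one of the balls of the point $z$ assigned to this cube. Let $a_j(p)$ be the center of that ball.

Choose $\nu\le\theta$ so small that distinct balls of the same kept $z$ are more than $2\nu$ apart, and $\pi$ maps balls of radius $\nu$ into balls of radius $h/(2(N+\rho-1))$. On a set $V\cap\ball\nu p$, the value of $a_j$ is then determined by the corner $q$. Lemma~\ref{lem:joint}(2) gives the bound.
\end{proof}

Fix a simplex with vertices $u_0,\dots,u_m\in\ball{\eps/2}0$ that contains the origin in its interior. Choose $0<\theta\le\eps/4$ such that the origin remains in the convex hull when each vertex is moved by at most $2\theta$. Apply Claim~\ref{claim:V} with $N=m+1$.

Split the tosses into blocks of $D$ tosses per coin. In each block, evaluate $F$ with each power $b_i^s$ replaced by the product of the first $s$ tosses of coin $i$. Let $y$ be the average over the blocks. Then $\E_b[y]=F(b)$, and each term is bounded by a constant depending only on $F$.

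If $y$ is farther than $\nu/2$ from $V$, output $y$. Otherwise let $p$ be a nearest point of $V$. Since $\norm{a_j(p)-y}\le2\theta$, the point $y$ is a convex combination of the points $a_j(p)+u_j$. Output one of them, using the weights as probabilities. In both cases the conditional mean is $y$. So the algorithm is unbiased, and its output is bounded in terms of $F$.

By Hoeffding's inequality, $O_{F,\eps}(\log(1/\delta))$ tosses give $\norm{y-F(b)}\le\nu/2$ with probability at least $1-\delta$. Then $p\in V\cap\ball\nu{F(b)}$. The claim allows at most $m+1+\rho$ outputs for such $p$, and each is within $\nu+\theta+\eps/2\le\eps$ of $F(b)$. For the last assertion, take $N=1$ and output $a_0(p)$.
\end{proof}

For shorter lists, we use the list to match the mean only along an osculating space. The remaining error is small enough to be corrected on an event of probability $\delta/2$ without leaving the box.

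\begin{theorem}\label{thm:moment-upper}
Let $F$ be the moment map of $I$, and let $1\le t\le D$. There is an unbiased, $2$-bounded, $(d+m_{t-1}+1,\eps,\delta)$-list replicable algorithm for $F$ with
\[
n=O_I\bigl((\eps^{-2}+\delta^{-2/t})\log(1/\delta)\bigr).
\]
\end{theorem}

\begin{proof}
Implied constants depend only on $I$. Let $J=\{\alpha\in I:1\le|\alpha|<t\}$ and $N=|J|+1=m_{t-1}+1$. Fix a simplex with vertices $u_0,\dots,u_{N-1}\in\R^J$ that contains the origin in its interior; if $J$ is empty, this is a single point. Extend each $u_j$ by zeros to a vector indexed by $I\setminus\{0\}$. Let $\theta,h\in(0,1]$ be chosen below, and let $n\ge\max\{D,(\theta h)^{-2}\}$.

\paragraph{The candidate outputs.}
With $x$ the empirical frequencies and $c_j$ the maps of Lemma~\ref{lem:joint}, put
\[
z_j=\theta h\,c_j\Bigl(\frac x{\theta h}\Bigr),\qquad
v_j=F(z_j)+\sum_{\alpha\in J}h^{|\alpha|}u_{j,\alpha}F_\alpha(z_j).
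\]
Then $\norm{z_j-x}\le\theta h$, and $v_j$ depends only on $j$ and $z_j$. Give each $y\in\R^m$ the affine coordinates $[y]$ defined by
\[
y=F(x)+\sum_{\gamma\in I\setminus\{0\}}h^{|\gamma|}\,[y]_\gamma\,F_\gamma(x).
\]
Taylor's formula reads $F_\alpha(z)=\sum_{\gamma\ge\alpha}\binom\gamma\alpha(z-x)^{\gamma-\alpha}F_\gamma(x)$. It gives
\begin{equation}\label{eq:v}
[v_j]_\gamma=\Bigl(\frac{z_j-x}h\Bigr)^{\gamma}+\sum_{\alpha\in J,\ \alpha\le\gamma}u_{j,\alpha}\binom\gamma\alpha\Bigl(\frac{z_j-x}h\Bigr)^{\gamma-\alpha}=u_{j,\gamma}+O(\theta).
\end{equation}

\paragraph{The target mean.}
Let $Y=(W_\gamma(0))_{\gamma\in I\setminus\{0\}}$, a function of the head counts with $\E_b[Y]=F(b)$. The identity in Lemma~\ref{lem:spread}(1) holds for every $z$ and every value of the counts, so we may apply it to each coordinate of $Y$ with $z=x$. This gives $[Y]_\gamma=h^{-|\gamma|}W_\gamma(x)$.

For each $i$, the numbers $X_{i1}-x_i,\dots,X_{in}-x_i$ sum to zero, and their higher power sums are at most $n$ in absolute value. Newton's identities therefore write $\sigma_s$ as a fixed combination of products of at most $s/2$ power sums, so $\sigma_s=O(n^{s/2})$ for $s\le D$. Thus $W_\gamma(x)=O(n^{-|\gamma|/2})$, and
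\begin{equation}\label{eq:Y}
[Y]_\gamma=O\bigl((h\sqrt n)^{-|\gamma|}\bigr)=O(\theta).
\end{equation}
Both~\eqref{eq:v} and~\eqref{eq:Y} hold for every outcome of the tosses.

\paragraph{The algorithm.}
We have $[v_j]-[Y]=u_j+O(\theta)$. So if $\theta$ is a small enough constant, there is a probability vector $\lambda$ with $\sum_j\lambda_j[v_j]_\gamma=[Y]_\gamma$ for all $\gamma\in J$. The residual $w=Y-\sum_j\lambda_jv_j$ then involves only indices with $|\gamma|\ge t$, and $\norm w=O(\theta h^t)$. Decrease the constant $\theta$ so that $\norm w\le h^t$.

The algorithm draws $j$ according to $\lambda$. Independently, it outputs $v_j$ with probability $1-\delta/2$ and $v_j+2w/\delta$ with probability $\delta/2$. Its conditional mean is $Y$, so it is unbiased.

By~\eqref{eq:v} and the Lipschitz continuity of $F$, there is a constant $C_1\ge1$ such that $\norm{v_j-F(a)}\le C_1h$ for all $a\in[0,1]^d$ within distance $h$ of $x$. Set $h=\min\{\eps/C_1,(\delta/4)^{1/t}\}$. Then $\norm{v_j}\le1+\eps$ and $\norm{2w/\delta}\le1/2$, so the algorithm is $2$-bounded.

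Let $\nu=\theta h/(2(N+d-1))$, and let $L_b$ be the set of all $v_j$ obtained from points $x\in[0,1]^d\cap\ball\nu b$. Then $L_b\subseteq\ball\eps{F(b)}$, and $|L_b|\le N+d$ by Lemma~\ref{lem:joint}. With $n=O(h^{-2}\log(1/\delta))$ we have $\Pr_b[\norm{x-b}>\nu]\le\delta/2$. So the output lies in $L_b$ with probability at least $1-\delta$.
\end{proof}

\subsection{Impossibility Results}

\begin{theorem}\label{thm:poly-lower}
For every $F$ as above there are $\eps_F,c_F>0$ such that the following hold for every $(k,\eps,\delta)$-list replicable algorithm $A$ for $F$ with $\eps<\eps_F$.
\begin{enumerate}
\item If $\delta<1/(\rho+1)$, then $k\ge\rho+1$.
\item If $A$ is unbiased and $K$-bounded, and $k\le\rho+m_t$ for some $1\le t\le D$, then $n\ge c_F(K\delta)^{-2/t}$.
\end{enumerate}
For a moment map one may take $\eps_F=1/4$.
\end{theorem}

\begin{proof}
Each condition $\dim O_t(b)=m_t$ holds on a dense open set, since it says that one of finitely many polynomial minors, not all identically zero, does not vanish. Choose a point of $(\frac14,\frac34)^d$ where it holds for all $t\le D$, and choose $\rho$ variables whose partial derivatives of $F$ are independent there. Varying only these variables, we obtain a small closed $\rho$-dimensional cube $Q\subseteq[\frac14,\frac34]^d$ on which $F$ is injective and $\dim O_t=m_t$ for all $t$. For a moment map, take $Q=[\frac14,\frac34]^d$.

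Let $2\eps_F>0$ be the least distance between the images of two opposite faces of $Q$. For a moment map this is at least $1/2$. For $\eps<\eps_F$, lists on opposite faces are disjoint, so Lemma~\ref{lem:light} applies. With list size $\rho$ it gives $0\ge1-(\rho+1)\delta$, which proves (1).

For (2), let $G(b)$ be the matrix with columns $F_\alpha(b)$, $1\le|\alpha|\le t$. It has rank $m_t$ on the compact set $Q$, so its $m_t$-th largest singular value is at least some $\kappa>0$ there. Its column space is $O_t(b)$. Hence
\begin{equation}\label{eq:kappa}
\sum_{1\le|\alpha|\le t}\langle u,F_\alpha(b)\rangle^2\ge\kappa^2\qquad\text{for all }b\in Q\text{ and }u\in O_t(b)\text{ with }\norm u_2=1 .
\end{equation}

Lemma~\ref{lem:light}, with list size $\rho+m_t$, gives $b\in Q$ and a set $S$ with $|S|\le m_t$ and $\Pr_b[A\notin S]\le(\rho+1)\delta$. We may assume $S\subseteq[-K,K]^m$. Let $v^*$ be a point of $S$, or the origin if $S$ is empty. The vectors $v-v^*$, $v\in S$, span a space of dimension at most $m_t-1$. So some $u\in O_t(b)$ with $\norm u_2=1$ is orthogonal to all of them.

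The statistic $T=\langle u,A-v^*\rangle$ vanishes when $A\in S$, and its expectation at $a$ is $\langle u,F(a)-v^*\rangle$. By Lemma~\ref{lem:spread}(2) and~\eqref{eq:kappa},
\[
C^{-D}\kappa\bigl(\tfrac3{16n}\bigr)^{t/2}\le\E_b|T|\le2K\sqrt m\,(\rho+1)\delta .
\]
Solving for $n$ proves (2).
\end{proof}

Taking $t=D$ shows that the list size $\rho+m+1$ in Theorem~\ref{thm:poly-upper} is optimal for every $F$ and all small $\eps$: with one element fewer, $\Omega(\delta^{-2/D})$ tosses are needed. For moment maps, Theorems~\ref{thm:poly-upper}, \ref{thm:moment-upper} and~\ref{thm:poly-lower}, together with~\eqref{eq:log}, cover every list size.

\begin{theorem}\label{thm:staircase}
Fix a moment map $F$, an accuracy $\eps<1/4$ and a sufficiently large $K$. As $\delta\to0$, the optimal sample complexity of unbiased, $K$-bounded, $(k,\eps,\delta)$-list replicable estimation of $F$ is
\begin{enumerate}
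\item infinite if $k\le d$;
\item $\Omega(\delta^{-2/t})$ and $O(\delta^{-2/t}\log(1/\delta))$ if $d+m_{t-1}<k\le d+m_t$, for $1\le t\le D$;
\item $\Theta(\log(1/\delta))$ if $k>d+m$.
\end{enumerate}
\end{theorem}

The examples in the introduction are special cases. For the powers of a single bias we have $m_t=t$. For $I=\{0,1\}^d$, the moments and the joint distribution of the coins are affine functions of each other, and $m_t=\sum_{i=1}^t\binom di$.

\section{Conclusions}

List replicability and unbiasedness are compatible. For $d$ coins, achieving both with sample complexity logarithmic in $1/\delta$ costs exactly $d$ additional list elements, and for a polynomial map it costs one element for each linearly independent coordinate.

Several questions remain. Theorem~\ref{thm:upper} uses $\widetilde O(d^4/\eps^2)$ tosses per coin, whereas biased estimators need only $\widetilde\Theta(d^2/\eps^2)$ in total~\cite{CBPV26}. Does unbiasedness change the dependence on $d$? Our estimates can leave the unit cube by up to $\eps$. Is there an equally efficient algorithm with list size $2d+1$ that stays inside it? Finally, we do not know whether the logarithmic factor in Theorem~\ref{thm:staircase}(2) is ever needed, or whether the exponents in Theorem~\ref{thm:poly-lower} are attained for all polynomial maps.

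\end{document}
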